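\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\FullEval}{\texttt{Full-Eval}}
\newcommand{\LowEval}{\texttt{Low-Eval}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\title{Full-low evaluation methods for constrained black-box composite and minimax optimization: an $m^{2/3}$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

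\begin{abstract}
Full-low evaluation methods mix expensive finite-difference gradients with cheap probing steps. We show that such a mixture can be polynomially cheaper than every method that relies on gradients alone. The objective is an unknown convex function of $m$ unknown smooth, possibly non-convex, components in $n$ variables. Only its exact value is observed, and only on a known closed convex set. Let $T=\lceil L\Delta/\epsilon^2\rceil$, where $L$ is the smoothness constant and $\Delta$ the initial gap. Our randomized method finds an $\epsilon$-stationary point, in the sense of the Moreau envelope, with $\tO((n+m^2)(m^{2/3}T+m))$ evaluations. For a maximum of $m$ smooth functions, $\tO(n\min\{m^{2/3}T+m,\,nT\})$ evaluations suffice.

Suppose that $n\gtrsim T\log n$ and that $m$ and $T$ exceed absolute constants. We prove that the second bound is then optimal among all randomized algorithms, up to logarithms, and hence so is the first when $n\ge m^2$. If also $n\ge m$, every first-order method needs $\Omega(mT)$ gradients, and so $\Omega(nmT)$ evaluations when these are obtained by finite differences. The upper bounds extend to non-convex outer functions and Goldstein stationarity, provided the objective is a difference of convex functions.
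\end{abstract}

\section{Introduction}

In derivative-free optimization (DFO), a method is judged by the number of function values it consumes~\cite{LMW}. The simplest way to obtain such a method is to run a first-order algorithm on finite-difference gradients, which multiplies its complexity by the dimension $n$. Recent lower bounds show that this recipe is essentially optimal in the worst case, both for non-smooth convex problems~\cite{Kerger,ZZQL} and for smooth non-convex problems in high dimension~\cite{XY}.

The full-low evaluation framework of Berahas, Sohab and Vicente~\cite{BSV} alternates between \FullEval{} iterations, which pay for a whole gradient, and \LowEval{} iterations, which sample a few directions. Royer, Sohab and Vicente~\cite{RSV} extended it to linear constraints. They bound the number of successful \FullEval{} iterations on smooth problems, prove an asymptotic result on non-smooth ones, and leave the evaluation count open. Their solver did well on objectives with $\ell_1$ penalties. On minimax problems, however, direct search ranked first and pure \FullEval{} ranked last. This raises two questions. Can a combination of the two types of iteration be provably cheaper than working with gradients? And what is the least possible cost on such non-smooth problems?

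Both non-smooth test sets of~\cite{RSV} consist of functions $H(c(x))$, with $H$ convex and $c=(c_1,\dots,c_m)$ smooth, and the solver sees neither $H$ nor $c$. If $H$ is known and $c(x)$ is observed, DFO methods can exploit the structure and attain $\epsilon^{-2}$ rates~\cite{GJV,LM}. If one uses only weak convexity, $\epsilon^{-4}$ subgradients are sufficient~\cite{DD} and, in high dimension, necessary~\cite{LP}. Closest to our setting, Zhang and Sra~\cite{ZS} obtain an $\epsilon^{-2}$ rate from a first-order oracle for weakly convex functions with unknown smooth pieces, with a constant that grows with the number of pieces. The natural guess for $m$ pieces is $m$ gradients, hence $nm$ evaluations, for each of the $T=\lceil L\Delta/\epsilon^2\rceil$ descent steps.

We show that this guess is correct for gradients and incorrect for evaluations. We give a full-low evaluation method that computes only $\tO(m^{2/3}T+m)$ finite-difference gradients. Its remaining evaluations number $\tO(m^2)$ per gradient in general, and $\tO(\min\{m,n\})$ per gradient for minimax problems (Theorem~\ref{th:upper}). All evaluations are feasible, and the bounds do not depend on the geometry of the convex feasible set. We then prove lower bounds, which require $n\gtrsim T\log n$ and $m,T$ above absolute constants (Theorem~\ref{th:lower}). In that regime, the evaluation complexity of black-box minimax problems is
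\[
 \widetilde\Theta\big(n\min\{m^{2/3}T+m,\ nT\}\big),
\]
whereas a first-order method needs $\Omega(mT)$ gradients if $n\ge m$. For $m\le n$ and $T\ge m^{1/3}$, the hybrid therefore saves a factor $m^{1/3}$, up to logarithms. Here tildes hide powers of the logarithm of the problem parameters. The lower bounds of~\cite{ZZQL} and~\cite{XY} concern the separate costs $nm$ and $nT$, and do not yield the product $nm^{2/3}T$.

The saving comes from using a cutting plane without computing its gradient. Its value at any point costs one evaluation, and its steep part can be read from old gradients. If those are $\tau$ steps old, what remains has size $O(\tau)$ relative to $\epsilon$, and $O(\tau^2)$ sampled gradients per step are enough to deal with it. Renewing the old gradients costs about $m/\tau$ gradients per step. The balance is $\tau=m^{1/3}$.

Several ingredients are borrowed. Sampling rows of a minimax problem according to dual weights appears in~\cite{CHW,CJST}. The same balance gives the exponent $2/3$ for non-convex finite sums~\cite{Reddi}, although there it can be lowered to $1/2$~\cite{Fang}. Finite differences at randomly perturbed points follow~\cite{LSV}, and cutting planes for non-convex descent follow~\cite{DDLPY}. Our lower bound uses a hidden chain and a bounded change of variables as in~\cite{CDHS}, a separation of chain and workspace variables as in~\cite{XY}, and posterior means as in~\cite{ZZQL}. The new element there is a way of recycling $m$ smooth pieces along an arbitrarily long chain.

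Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} the method. Section~\ref{sec:cv} proves the upper bounds, including an extension to non-convex $H$. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Hidden composite problems and finite differences}
\label{sec:problem}

\subsection{Problem and optimality measure}

We consider
\[
 \min_{x\in\calF}\ f(x)=H(c(x)),
\]
where $\calF$ is a known closed convex set, for instance a polyhedron. After restricting to its affine hull, we may assume that $\calF$ has nonempty interior in $\R^n$. An evaluation returns the real number $f(x)$ at a point of $\calF$, and nothing else. Norms are Euclidean unless indicated, and $B(x,r)$ is a closed ball.

\begin{assumption}\label{ass:gap}
The starting point $x_0\in\calF$ satisfies $f(x_0)-\inf_\calF f\le\Delta$, where $\Delta>0$.
\end{assumption}

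\begin{assumption}\label{ass:comp}
The map $c:\R^n\to\R^m$ is continuously differentiable and $H:\R^m\to\R$ is convex. For every subgradient $\lambda$ of $H$, at any point, the function $c_\lambda=\lambda^\top c$ has an $L$-Lipschitz gradient and $\|\nabla c_\lambda(x_0)\|\le G$.
\end{assumption}

We speak of the \emph{minimax case} when $f=\max_i c_i$. The assumption then says that each piece $c_i$ has an $L$-Lipschitz gradient of norm at most $G$ at $x_0$. Another example is a smooth function plus $m-1$ penalties $|a_i^\top x-b_i|$, for which $L$ depends only on the smooth term. The method is given $m,L,\Delta,G$, and is told whether it is in the minimax case.

For $\lambda\in\partial H(c(p))$ we have $f(y)-f(p)\ge c_\lambda(y)-c_\lambda(p)$, and thus
\begin{equation}\label{eq:wc}
 f(y)\ \ge\ f(p)+\nabla c_\lambda(p)^\top(y-p)-\tfrac L2\|y-p\|^2 .
\end{equation}
Hence $f+\frac L2\|\cdot\|^2$ is convex, and $\nabla f(p)=\nabla c_\lambda(p)$ wherever $f$ is differentiable. We measure stationarity by the norm of the gradient of the Moreau envelope~\cite{DD},
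\[
 q(x)=2L\|x-\hat x\|,\qquad \hat x=\argmin_{y\in\calF}\ f(y)+L\|y-x\|^2 .
\]
If $q(x)\le\epsilon$, then $\hat x$ lies within $\epsilon/(2L)$ of $x$ and satisfies $f'(\hat x;d)\ge-\epsilon\|d\|$ for all feasible directions $d$. This is a quantitative form of the Clarke--Jahn stationarity studied in~\cite{RSV}.

Set $T=\lceil L\Delta/\epsilon^2\rceil$. Until Section~\ref{sec:nonconvex}, we measure lengths in units of $\epsilon/(16L)$ and function values in units of $\epsilon^2/(128L)$. Then $L$ becomes $1/2$, $\epsilon$ becomes $8$, and $f$ can decrease by $1/10$ at most $1280T$ times. Given the current iterate $x$, let $K=\calF\cap B(x,1)$. To a point $p\in K$ where $f$ is differentiable we attach the \emph{cut}
\begin{equation}\label{eq:cut}
 \ell_p(y)=f(p)-f(x)+\nabla f(p)^\top(y-p).
\end{equation}

\begin{lemma}\label{le:witness}
If $q(x)>8$, there is $u\in K$ such that $\ell_p(u)\le-1$ for every cut.
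\end{lemma}
\begin{proof}
The function $\varphi=f+\frac12\|\cdot-x\|^2$ is $\frac12$-strongly convex, and $r=\|\hat x-x\|=q(x)>8$. Thus $\varphi(\hat x)\le f(x)-r^2/4$. By convexity, $u=x+(\hat x-x)/r$ satisfies $f(u)\le\varphi(u)\le f(x)-r/4\le f(x)-2$. Now~\eqref{eq:wc} gives $\ell_p(u)\le f(u)-f(x)+\frac14\|u-p\|^2\le-1$.
\end{proof}

\subsection{Feasible finite differences}

Our steps will have length at most one. Let $\Gamma=8G/\epsilon+640T+2$, with $G/\epsilon$ computed in the original units. On every set $K$ that the method meets,
\begin{equation}\label{eq:dc}
 f=f^+-f^-\quad\text{with $f^\pm$ convex and $\Gamma$-Lipschitz},
\end{equation}
as is seen by taking $f^-=\frac14\|\cdot-x\|^2$. Choose a cube $z_0+[-2b,2b]^n\subset K$, and let $\theta=1/(160\Gamma)$. A \emph{perturbation} of $y\in K$ is the point $p=(1-\theta)y+\theta z$, with $z$ uniform in $z_0+[-b,b]^n$. Define
\[
 D_p(d)=\frac{\|d\|}{h}\Big[f\Big(p+h\frac d{\|d\|}\Big)-f(p)\Big],\qquad D_p(0)=0,\qquad g_p=\big(D_p(e_i)\big)_{i=1}^n .
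\]
Let $\zeta=1/(100\sqrt n)$. We call $p$ \emph{regular} if $f$ is differentiable at $p$ and $|D_p(d)-\nabla f(p)^\top d|\le\zeta\|d\|$ for all $d$. In that case $\|g_p-\nabla f(p)\|\le0.01$.

\begin{lemma}\label{le:fd}
Let $\varpi\in(0,1)$ and $0<h\le\varpi\theta b\zeta/(2n^2\Gamma)$. Then all points used by $D_p$ lie in $K$, and $p$ is regular with probability at least $1-\varpi$.
\end{lemma}
\begin{proof}
The point $p$ is uniform in a cube of half-side $\theta b$ whose double lies in $K$, and $h'=\sqrt n\,h\le\theta b$. This gives feasibility. Let $\varphi$ be $f^+$ or $f^-$. Almost surely $\varphi$ is differentiable at $p$, and $v\mapsto\varphi(p+v)-\varphi(p)-\nabla\varphi(p)^\top v$ is convex and nonnegative. The ball $B(0,h)$ lies in the convex hull of the points $\pm h'e_i$. On this ball, that function is therefore at most
\[
 R_\varphi=\sum_{i=1}^n\big[\varphi(p+h'e_i)+\varphi(p-h'e_i)-2\varphi(p)\big].
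\]
The integral of the $i$-th term along an interval in direction $e_i$ telescopes, and is at most $2\Gamma h'^2$. Hence $\E R_\varphi\le n^2\Gamma h^2/(\theta b)$. By Markov's inequality, $R_{f^+}+R_{f^-}\le\zeta h$ with probability at least $1-\varpi$, and this implies regularity.
\end{proof}

\section{Full-low evaluation framework with stored gradients}
\label{sec:method}

The method keeps an iterate $x$, an auxiliary point $w\in K$, and a set $\calC$ of old gradient estimates with linear span $V$. We write $P_V$ and $P_K$ for Euclidean projections, and set
\[
 \tau=\lceil m^{1/3}\rceil,\qquad\sigma=12\tau,\qquad\kappa=2\sigma^2 .
\]
The parameters $N_{\max}$, $s$ and $\varpi$ are fixed in the proof of Theorem~\ref{th:upper}, and $h$ is as in Lemma~\ref{le:fd}.

\begin{algorithm}[H]
\caption{Full-low evaluation method}\label{alg:main}
Set $x=w=x_0$ and $\calC=\emptyset$. Repeat:
\begin{enumerate}
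\item Perform a \LowEval{} iteration (Algorithm~\ref{alg:low}).
\item If it returns a \emph{success} $y$, set $x=w=y$. At every $\tau$-th success, empty $\calC$.
\item Otherwise perform a \FullEval{} iteration (Algorithm~\ref{alg:full}). If $w$ has now been updated $N_{\max}$ times at the current $x$, stop and return $x$.
\end{enumerate}
\end{algorithm}

\subsection{Low-eval step based on cuts without gradients}

A \LowEval{} iteration approximates a cut $\ell_p$ by $\beta_p+a_p^\top(y-w)$. The offset is measured with one evaluation,
\begin{equation}\label{eq:offset}
 \beta_p=f(p)-f(x)+D_p(w-p).
\end{equation}
The slope $a_p\in V$ is selected from a list of \emph{candidates}. In the minimax case, the candidates are the vectors of $\calC$. In general there is one candidate, $\sum_jD_p(v_j)v_j$, where $(v_j)$ is an orthonormal basis of $V$. To test the candidates, we draw independent uniform vectors $\xi_1,\dots,\xi_s\in\{\pm1\}^n$ and compute
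\[
 e(a)=\Big(\frac1s\sum_{j=1}^s\big(D_p(\xi_j)-a^\top\xi_j\big)^2\Big)^{1/2}.
\]
For a set $\mathcal P$ of accepted points, the model is
\[
 \calM(y)=\max_{p\in\mathcal P}\big[\beta_p+a_p^\top(y-w)\big]+\kappa\|y-w\|^2 ,
\]
with $\calM=-\infty$ if $\mathcal P$ is empty.

\begin{algorithm}[H]
\caption{\LowEval{} iteration}\label{alg:low}
Set $\mathcal P=\emptyset$. While $\min_K\calM\le-3/5$, perform the following \emph{trial}:
\begin{enumerate}
\item Let $S=\{y\in K:\calM(y)\le-1/2\}$, and let $v$ be the centroid of $P_V(S)$ in $V$. Let $y$ be the point of $\{y'\in K:P_Vy'=v\}$ nearest to $w$.
\item If $f(y)\le f(x)-1/10$, return the \emph{success} $y$.
\item Draw a perturbation $p$ of $y$. If no candidate has $e(a)\le8\tau$, return the \emph{miss} $p$.
\item Let $a_p$ be such a candidate, compute $\beta_p$, and add $p$ to $\mathcal P$.
\end{enumerate}
When the loop ends, return the model as a \emph{certificate}.
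\end{algorithm}

\subsection{Full-eval step based on one sampled cut}

A certificate has $\min_K\calM>-3/5$. By the minimax theorem there is a probability vector $\mu$ on $\mathcal P$ such that, with $\bar\beta=\sum_p\mu_p\beta_p$ and $\bar a=\sum_p\mu_pa_p$,
\begin{equation}\label{eq:cert}
 \bar\beta+\bar a^\top(y-w)+\kappa\|y-w\|^2\ \ge\ -3/5\qquad\text{for all }y\in K .
\end{equation}

\begin{algorithm}[H]
\caption{\FullEval{} iteration}\label{alg:full}
\begin{enumerate}
\item After a miss $p$, compute $g_p$ and add it to $\calC$.
\item After a certificate, draw $p$ from $\mu$ and compute $g_p$. Set $\gamma=\bar a+g_p-a_p$, and update $w$ to $w^+=P_K[w-\gamma/(4\kappa)]$.
\end{enumerate}
\end{algorithm}

\section{Convergence analysis}
\label{sec:cv}

\subsection{Cost and progress of the iterations}

Consider a trial that reaches Step~3. We call it \emph{sound} if $p$ is regular, if
\begin{equation}\label{eq:viol}
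 \ell_p(y)\ge-1/4,
\end{equation}
and if every candidate $a$ satisfies
\begin{equation}\label{eq:jl}
 \sqrt{1/2}\,\|\nabla f(p)-a\|-0.01\ \le\ e(a)\ \le\ \sqrt{3/2}\,\|\nabla f(p)-a\|+0.01 .
\end{equation}
Trials ending in a success also count as sound. Inequality~\eqref{eq:viol} is automatic at a regular point: since $\|p-y\|\le2\theta$ and $f$ is $2\Gamma$-Lipschitz, $\ell_p(y)\ge f(y)-f(x)-8\Gamma\theta\ge-3/20$. For a fixed vector $v$, the mean of the $(v^\top\xi_j)^2$ lies in $[\frac12\|v\|^2,\frac32\|v\|^2]$ except with probability $2e^{-s/24}$~\cite{Ach}. At a regular point this gives~\eqref{eq:jl}, because $\zeta\|\xi_j\|=0.01$.

A point accepted in a sound trial satisfies
\begin{equation}\label{eq:acc}
 \|\nabla f(p)-a_p\|\le\sigma,\qquad|\beta_p-\ell_p(w)|\le0.02 .
\end{equation}
At a sound miss, every candidate is at distance at least $6.5\tau$ from $\nabla f(p)$. In the next three lemmas, all trials performed so far are assumed sound.

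\begin{lemma}\label{le:cache}
Between two emptyings of $\calC$ there are at most $m\log_2(2\Gamma)$ misses, and at most $m$ in the minimax case.
\end{lemma}
\begin{proof}
Let $\bar x$ be the iterate at the start of the period. All points $p$ of the period lie within $\tau$ of $\bar x$. We use only that $L\le1$.

In the minimax case, $\nabla f(p)=\nabla c_i(p)$ for an active piece $i$. If an earlier miss $p'$ had the same piece, then $\|\nabla f(p)-g_{p'}\|\le2\tau+0.01$, so $p$ is not a miss.

In general, $\nabla f(p)=\nabla c_\lambda(p)$ lies within $\tau$ of the span of $\nabla c_1(\bar x),\dots,\nabla c_m(\bar x)$. So the $M$ stored vectors lie within $1.01\tau$ of a subspace of dimension at most $m$, and their norms are at most $3\Gamma$. The candidate is within $0.01$ of $P_V\nabla f(p)$, so each stored vector is at distance at least $6\tau$ from the span of its predecessors. The product of the singular values of the matrix of stored vectors is thus at least $(6\tau)^M$.

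Suppose $r=M/m\ge2$. The squares of the $m$ largest singular values sum to at most $9\Gamma^2M$. By the Eckart--Young theorem, the squares of the others sum to at most $(1.01\tau)^2M$. The inequality of arithmetic and geometric means gives
\[
 (6\tau)^M\le(3\Gamma\sqrt r)^m(1.5\tau)^{M-m}.
\]
Hence $4^r\le2\Gamma\sqrt r\le2\Gamma\,2^r$, that is, $r\le\log_2(2\Gamma)$. This bound also holds if $r<2$, since $\Gamma\ge2$.
\end{proof}

\begin{lemma}\label{le:low}
A \LowEval{} iteration makes $O(1+\dim V\cdot\log(\Gamma\tau))$ trials.
\end{lemma}
\begin{proof}
Suppose that a trial adds $p$ to $\mathcal P$. By~\eqref{eq:viol} and~\eqref{eq:acc},
\[
 \beta_p+a_p^\top(y-w)+\kappa\|y-w\|^2\ \ge\ -0.27-\sigma\|y-w\|+\kappa\|y-w\|^2\ \ge\ -0.27-\tfrac18\ >\ -\tfrac12 .
\]
Since $a_p\in V$, the left-hand side does not decrease when $y$ is replaced by another point of $K$ with the same projection $v$. The new convex set $P_V(S)$ therefore omits $v$, and lies in a half-space whose boundary contains $v$. Gr\"unbaum's theorem~\cite{Gru} states that such a half-space contains at most a fraction $1-1/e$ of the volume of a convex body with centroid $v$. So each trial reduces the volume of $P_V(S)$ by that factor. If $V=\{0\}$, then $S$ becomes empty at once.

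As long as the loop continues, some $y^*\in K$ has $\calM(y^*)\le-3/5$. The model is Lipschitz on $K$ with constant $A=2\Gamma+\sigma+4\kappa$. Thus $S\supset(1-t)y^*+tK$ for $t=1/(20A)$, and the volume of $P_V(S)$ is at least $t^{\dim V}$ times that of $P_V(K)$. The bound follows.
\end{proof}

\begin{lemma}\label{le:full}
Let $u\in K$ satisfy $\ell_p(u)\le-1$ for all cuts. After a certificate, the expectation over the draw from $\mu$ satisfies
\[
 \E\big[2\kappa\|w^+-u\|^2\big]\ \le\ 2\kappa\|w-u\|^2-1/5 .
\]
\end{lemma}
\begin{proof}
The point $w^+$ minimizes $\gamma^\top(y-w)+2\kappa\|y-w\|^2$ over $K$. By strong convexity,
\[
 \gamma^\top(w^+-w)+2\kappa\|w^+-w\|^2+2\kappa\|w^+-u\|^2\ \le\ \gamma^\top(u-w)+2\kappa\|w-u\|^2 .
\]
We have $\|\gamma-\bar a\|\le\sigma+0.01$, and so $(\gamma-\bar a)^\top(w^+-w)+\kappa\|w^+-w\|^2\ge-0.13$. Adding~\eqref{eq:cert} at $y=w^+$ shows that the first two terms on the left sum to at least $-\bar\beta-0.73$. Therefore
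\[
 2\kappa\|w^+-u\|^2\ \le\ 2\kappa\|w-u\|^2+\bar\beta+\gamma^\top(u-w)+0.73 .
\]
Finally $\E\gamma=\sum_p\mu_pg_p$, so~\eqref{eq:acc} gives $\bar\beta+\E\gamma^\top(u-w)\le\sum_p\mu_p\ell_p(u)+0.04\le-0.96$.
\end{proof}

\subsection{Evaluation complexity}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:gap} and~\ref{ass:comp} hold. Let $\epsilon>0$, $\alpha\in(0,1/2]$, $T=\lceil L\Delta/\epsilon^2\rceil$ and $\Lambda=\log(2mnT(1+G/\epsilon)/\alpha)$. With suitable parameters, Algorithm~\ref{alg:main} evaluates $f$ only on $\calF$, and the following holds with probability at least $1-\alpha$.

It returns a point with $q(x)\le\epsilon$ after $O((m^{2/3}T+m)\Lambda)$ iterations. A \FullEval{} iteration costs $n$ evaluations. A \LowEval{} iteration costs $O(m^2\Lambda^3)$ evaluations in general, and $O(\min\{m,n\}\Lambda^2)$ in the minimax case.

A variant achieves the same accuracy and probability with $\tO(n^2T)$ evaluations. Consequently, the evaluation complexity is $\tO((n+m^2)(m^{2/3}T+m))$ in general, and $\tO(n\min\{m^{2/3}T+m,\,nT\})$ in the minimax case.
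\end{theorem}
\begin{proof}
Let $J=\lceil\log_2(2(1280T+1)/\alpha)\rceil$ and $N_{\max}=80\kappa J$. There are at most $1280T$ successes. As long as the trials are sound, Lemma~\ref{le:cache} bounds the number of \FullEval{} iterations by
\[
 (1280T+1)N_{\max}+(1280T/\tau+1)\,m\log_2(2\Gamma)=O\big((m^{2/3}T+m)\Lambda\big).
\]
Every \LowEval{} iteration is a success or is followed by a \FullEval{} iteration. By Lemma~\ref{le:low}, the number of trials up to and including the first unsound one is at most a number $N_0$. This number does not depend on $s$ or $\varpi$, and $\log N_0=O(\Lambda)$.

Take $\varpi=\alpha/(6N_0)$ and $s=\lceil24\log(2m/\varpi)\rceil$. Given a sound past, there are at most $m$ candidates, so a trial is unsound with probability at most $2\varpi$. Hence all trials are sound with probability at least $1-\alpha/2$. A trial costs $O(\Lambda)$ evaluations in the minimax case, where $\dim V\le\min\{m,n\}$. It costs $O(\dim V+\Lambda)$ in general, where $\dim V=O(m\Lambda)$. Lemma~\ref{le:low} now gives the stated costs. A run that exceeds them may be aborted.

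It remains to examine the output. Condition on the history up to the arrival at an iterate $x$ with $q(x)>\epsilon$, and fix $u$ as in Lemma~\ref{le:witness}. Let $\mathcal E_i$ be the event that $w$ is updated an $i$-th time at this iterate, all earlier trials being sound. This event is decided before the corresponding draw from $\mu$. Let $X_i$ equal $2\kappa\|w-u\|^2$ after that update on $\mathcal E_i$, and zero otherwise, and let $X_0$ be the initial value. Lemma~\ref{le:full} gives
\[
 \E X_{i+1}\le\E X_i-\Pr(\mathcal E_{i+1})/5 .
\]
Since $0\le X_i\le8\kappa$ and the events decrease, $\Pr(\mathcal E_{80\kappa})\le1/2$. This argument applies from any $w\in K$, so repeating it gives $\Pr(\mathcal E_{N_{\max}})\le2^{-J}$. Summing over the at most $1280T+1$ iterates, a sound run returns a point with $q(x)>\epsilon$ with probability at most $\alpha/2$.

For the variant, fix $V=\R^n$ and $\tau=1$, and use the general candidate. It is within $0.01$ of $\nabla f(p)$, so sound trials produce no misses. There are $O(T\Lambda)$ iterations, each of cost $O(n\Lambda(n+\Lambda))$.
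\end{proof}

\subsection{More on the non-smooth case (non-convex outer functions)}
\label{sec:nonconvex}

Convexity of $H$ entered mainly through the choice of the cuts, and it can be removed at the price of a weaker notion of stationarity. Let $\partial_\delta f(x)$ be the closed convex hull of the gradients of $f$ at its points of differentiability in the interior of $\calF\cap B(x,\delta)$. We call $x$ \emph{$(\delta,\epsilon)$-stationary} if some $g\in\partial_\delta f(x)$ satisfies
\[
 g^\top(y-x)\ge-\epsilon\delta\qquad\text{for all }y\in\calF\cap B(x,\delta).
\]
Without constraints this means $\|g\|\le\epsilon$, which is Goldstein stationarity. The bisection below is a randomized relative of the one in~\cite{KL}.

\begin{theorem}\label{th:gold}
Let Assumption~\ref{ass:gap} hold, $0<\delta\le\epsilon/L$ and $T=\lceil\Delta/(\delta\epsilon)\rceil$. Suppose that $f$ is a difference of two convex $G$-Lipschitz functions on $\calF\cap B(x_0,(10T+1)\delta)$, and that one of the following holds.
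\begin{enumerate}
\item[(i)] $f=H\circ c$, where $c:\R^n\to\R^m$ is continuously differentiable, $H$ is locally Lipschitz, and $c_\lambda$ has an $L$-Lipschitz gradient for every Clarke subgradient $\lambda$ of $H$.
\item[(ii)] $f$ is continuous and agrees at each point with one of $m$ functions $c_i$ having $L$-Lipschitz gradients.
\end{enumerate}
Then a $(\delta,\epsilon)$-stationary point can be found with feasible evaluations, with the probability and costs of Theorem~\ref{th:upper}. Case (ii) has the costs of the minimax case.
\end{theorem}
\begin{proof}
Scale so that $\delta=\epsilon=1$. Then $L\le1$, there are at most $10T$ successes, and~\eqref{eq:dc} holds with $\Gamma=\max\{2,G\}$. Replace~\eqref{eq:cut} and~\eqref{eq:offset} by
\[
 \ell_p(y)=\nabla f(p)^\top(y-x),\qquad\beta_p=D_p(w-x).
\]
If $x$ is not $(1,1)$-stationary, the minimax theorem provides $u\in K$ with $\ell_p(u)<-1$ for all cuts at interior points of $K$. This replaces Lemma~\ref{le:witness}.

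The proof of Lemma~\ref{le:cache} is unchanged. In case (i), Clarke's chain rule~\cite{Clarke} gives $\nabla f(p)=\nabla c_\lambda(p)$ for some $\lambda\in\partial H(c(p))$. In case (ii), each directional derivative of $f$ at $p$ equals that of some $c_i$. Since $\R^n$ is not a finite union of proper subspaces, $\nabla f(p)=\nabla c_i(p)$ for some $i$.

We must only choose $p$ differently, so as to obtain~\eqref{eq:viol}. Let $N$ be the least power of two with $N\ge6000\Gamma^2/\varpi$. For $0\le i\le N$, let $p_i$ be the perturbation of $x+(i/N)(y-x)$, with the same $z$ for all $i$. After dividing $h$ by $N+1$, all these points are regular with probability at least $1-\varpi$. Put
\[
 \psi[i,j]=f(p_j)-f(p_i)+\frac{j-i}{5N}.
\]
Since $y$ was not a success, $\psi[0,N]\ge\frac15-\frac1{10}-8\Gamma\theta=\frac1{20}$. Bisect $[0,N]$ repeatedly, choosing each half with probability proportional to the positive part of its $\psi$-value. This takes $O(\log N)=O(\Lambda)$ evaluations and ends at a cell $[i,i+1]$ with $\psi[i,i+1]>0$. Let $p=p_i$.

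As $\psi$ is additive, a half $I'$ of $I$ is chosen with probability at most $\max\{\psi(I'),0\}/\psi(I)$. Multiplying these ratios, each cell is reached with probability at most $60\Gamma/N$. Now let
\[
 s_i=N\big(f(p_{i+1})-f(p_i)\big),\qquad t_i=(1-\theta)\nabla f(p_i)^\top(y-x).
\]
For each of $f^+$ and $f^-$, the corresponding quantities satisfy $-\Gamma\le t_i\le s_i\le t_{i+1}\le\Gamma$. Hence $\sum_i|s_i-t_i|\le4\Gamma$ for $f$, and at most $100\Gamma$ cells have $|s_i-t_i|>1/25$. We reach one of them with probability at most $\varpi$. Otherwise $t_i\ge-\frac15-\frac1{25}$, which implies~\eqref{eq:viol}.

A trial is thus unsound with probability at most $3\varpi$, and the proof of Theorem~\ref{th:upper} applies.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now take $\calF=\R^n$, $x_0=0$ and the minimax case. The \emph{value oracle} returns $f(x)$. The \emph{gradient oracle} also returns the gradient of the active piece of smallest index. In this section $C$ denotes a sufficiently large absolute constant.

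The hard function has $N$ stages. The information needed to pass a stage is covered by a second function, the mask, and becomes visible only after the algorithm has lowered the mask. We first build the stages, and then design one mask for each oracle.

\subsection{A masked chain}

A \emph{mask} is a maximum $Z(t,z)$ of finitely many smooth functions of $(t,z)\in\R\times\R^d$. A point $(t,z)$ \emph{opens} stage $j$ if $|t-j|<2$ and $Z(t,z)\le0$. A mask is \emph{admissible} if, for a fixed absolute constant $C_0$,
\begin{enumerate}
\item[(M1)] its pieces have $C_0$-Lipschitz gradients, and $Z(0,0)\le1$;
\item[(M2)] whenever $Z(t,z)\ge-1/400$, every convex combination $(\xi_t,\xi_z)$ of gradients of active pieces satisfies $1+|\xi_t|\le C_0\|\xi_z\|$.
\end{enumerate}

Fix $C^2$ functions $\Psi,\Phi,\chi,\phi:\R\to[0,1]$ as follows.
\begin{itemize}
\item $\Psi$ is nondecreasing, zero on $(-\infty,1]$, and one on $[2,\infty)$.
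\item $\Phi$ is nondecreasing, with $\Phi'\ge1/8$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.
\item $\chi$ is one on $[-1,1]$ and zero outside $(-2,2)$.
\item $\phi$ is zero outside $(-1,1)$, and $\sum_{j\in\mathbb Z}\phi(t-j)=1$.
\end{itemize}
Let $\nu(r)=\frac12\max\{-1-r,0\}^2$. For $\eta\in\R^N$, put $\Psi_j=\Psi(\eta_j)$ for $1\le j\le N$, $\Psi_j=1$ for $j\le0$, and $\Psi_j=0$ for $j>N$. Define
\begin{align*}
 A(t,\eta)&=\int_0^t\Big(1-2\sum_{j\in\mathbb Z}\phi(r-j)\Psi_j\Big)dr+\sum_{j=1}^N\nu(\eta_j),\\
 E(t,\eta)&=-\gamma_1\sum_{j=1}^N\chi(t-j)(\Psi_{j-1}+\Psi_{j+1})\Phi(\eta_j).
\end{align*}
The constant $\gamma_1>0$ is chosen so that $|E|$ and $|\partial_tE|$ are at most $1/400$.

Let $U=(u_1,\dots,u_N)$ be a uniformly random orthonormal frame in $\R^{d'}$, independent of the mask. Let $R=C\sqrt N$ and $\rho(y)=y/\sqrt{1+\|y\|^2/R^2}$. In dimension $n=1+d'+d$, set
\begin{equation}\label{eq:hard}
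 f(t,y,z)=\tfrac12\dist(y,B(0,R))^2+A(t,\eta)+\max\{Z(t,z),E(t,\eta)\},\qquad\eta=U^\top\rho(y).
\end{equation}
This is a maximum of smooth pieces, one more than $Z$ has. The piece containing $E$ is indexed last.

\begin{lemma}\label{le:geom}
There are absolute constants $L_0\ge1$ and $\epsilon_0\in(0,1)$ such that, for every admissible mask, the pieces of $f$ have $L_0$-Lipschitz gradients and $f(0)-\inf f\le N+3$. Moreover, with $L=L_0$, every point with $q(t,y,z)\le\epsilon_0$ has $\eta_N>1/2$.
\end{lemma}
\begin{proof}
The $\eta$-block of the Hessian of $A$ is diagonal and bounded. The other second derivatives of $A$, and those of $E$, are bounded, and only $O(1)$ of them are nonzero at any point. The $\eta$-gradients of $A$ and $E$ have norm $O(R)$ when $\|\eta\|\le R$. The Jacobian $D\rho$ has norm at most one and is $O(1/R)$-Lipschitz. This proves smoothness. The integrand in $A$ equals $-1$ for $r\le0$, equals $1$ for $r\ge N+1$, and is at least $-1$. Hence $A\ge-(N+1)$, and the bound on the gap follows.

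If $q(x)\le\epsilon_0$, then $\hat x$ is within $1/2$ of $x$ and has a subgradient of norm at most $\epsilon_0$. As $\rho$ is $1$-Lipschitz, it suffices to show that $\eta_N>1$ at any point with such a subgradient.

Let $\vartheta$ be the total weight of the mask pieces in that subgradient. If $\vartheta>0$, then $Z\ge E\ge-1/400$. The $z$-component and (M2) then give $\vartheta(1+|\xi_t|)\le C_0\epsilon_0\le1/8$, for $\epsilon_0$ small. From the $t$-component we obtain
\[
 \sum_j\phi(t-j)\Psi_j\in[1/4,3/4].
\]
Thus the indices $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$ can be named $a$ and $b$ so that $\Psi_a\ge1/4$ and $\Psi_b\le3/4$. In particular $b\ge1$. If $b>N$, then $a=N$ and $\eta_N>1$, as required.

Suppose instead that $b\le N$, so that $\eta_b<2$. Let $g=\nabla_\eta A+(1-\vartheta)\nabla_\eta E$. Every term contributing to an entry of $g$ is nonpositive. If $\eta_b\ge-2$, the term of $E$ with $j=b$ gives $g_b\le-\frac78\cdot\frac{\gamma_1}{32}$. If $\eta_b<-2$, then $\nu$ gives $g_b\le-1$. So $\|g\|\ge\gamma_2$ for an absolute $\gamma_2>0$. Also $\|g\|\le2R$. Since $g_j=0$ when $\eta_j>3$, we have $g^\top\eta\ge-3\sqrt N\|g\|$.

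The $y$-component of the subgradient is $D\rho(y)Ug+\varsigma y$, where $\varsigma=\max\{1-R/\|y\|,0\}$. Taking $\epsilon_0\le\gamma_2$, we get $\varsigma\|y\|\le2\|g\|$. It follows that $\|y\|\le5R$ and $\varsigma\le2\|g\|/R$. Thus $\omega=\sqrt{1+\|y\|^2/R^2}\le6$. The symmetric matrix $D\rho(y)$ has eigenvalues at least $\omega^{-3}$, and $U^\top y=\omega\eta$. The inner product of the $y$-component with $Ug$ is therefore at least
\[
 \|g\|^2\Big(\frac1{216}-\frac{36\sqrt N}R\Big)\ \ge\ \frac{\|g\|^2}{432}.
\]
This is impossible when $\epsilon_0<\gamma_2/432$.
\end{proof}

\begin{lemma}\label{le:chain}
Fix one of the two oracles and a random mask. Suppose that every deterministic algorithm making $Q$ calls to that oracle for $Z$ opens all $N$ stages with probability at most $1/10$. Let $d'\ge CN\log(2QN)$. Then any algorithm making fewer than $Q$ calls to that oracle for $f$ returns a point with $\eta_N>1/2$ with probability at most $1/5$.
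\end{lemma}
\begin{proof}
Fix the algorithm's random seed, and count its output as a last query. Consider a modified run with a counter $J$, initially zero. At each query $(t,y,z)$, first increase $J$ by one if $J<N$ and $(t,z)$ opens stage $J+1$. Then answer using~\eqref{eq:hard} with $\eta_j$ replaced by zero for $j>J$. Write $J^-$ for the counter before the query. Call the query \emph{lucky} if $|u_j^\top\rho(y)|>1/2$ for some $j>J^-$.

A query made while $J^-<j$ coincides with the corresponding query of the run in which the counter is capped at $j-1$. That run depends only on the mask and on $u_1,\dots,u_{j-1}$. Given these, $u_j$ is uniform on a sphere in dimension at least $d'-N$. By concentration on the sphere, a lucky query occurs with probability at most $2QN\exp(-(d'-N)/(8R^2))\le1/10$.

A query that is not lucky receives the true answer. Indeed, near it $\Psi_j=\nu(\eta_j)=0$ for all $j>J^-$. So $A$ is unchanged, as is every term of $E$ except possibly the one with $j=J^-+1$. If that stage is opened, this term is unchanged too. If it is not, then either $|t-j|\ge2$ and the term vanishes with its gradient, or $Z>0$ and $E\le0$ is inactive in both versions.

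Without lucky queries the two runs thus coincide, and an output with $\eta_N>1/2$ requires $J^-=N$. For fixed $U$, the modified run is an algorithm making at most $Q$ calls to the oracle for $Z$. It opens all stages with probability at most $1/10$.
\end{proof}

\subsection{A mask for function values}

Let $k\ge1$ and $P=16\lceil\sqrt k\rceil$. For $1\le j\le N$ and $1\le i\le k$, let $g_{ji}$ be independent standard Gaussian vectors in $\R^d$, and put $v_{ji}=g_{ji}/\sqrt d$. Fix an odd $C^2$ function $\sat$ with $\sat(r)=r$ on $[-1,1]$, $|\sat|\le2$, $0\le\sat'\le1$, and $\sat''$ bounded. For $1\le a\le\min\{P,N\}$ and $1\le i\le k$, define
\[
 Z_{ai}(t,z)=\frac{\|z\|^2}2+\frac1{400}-1+\sum_{\substack{1\le j\le N\\ j\equiv a\ (\mathrm{mod}\ P)}}\Big[\chi\Big(\frac{t-j}2\Big)+5k\,\chi\Big(\frac{4(t-j)}P\Big)\sat\Big(\frac{v_{ji}^\top z}{5\sqrt k}\Big)\Big].
\]
Let $Z$ be the maximum of these $m'=k\min\{P,N\}$ pieces. For each $t$, at most one term of each sum is nonzero. Stage $j$ uses $k$ pieces with slopes $\sqrt k\,v_{ji}$. A piece then has $P$ stages in which to turn towards a new slope, and this keeps its curvature bounded. The relation $m'\approx k^{3/2}$ is the source of the exponent $2/3$.

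\begin{lemma}\label{le:adm}
If $d\ge Ck\log(2Nk)$, this mask is admissible with probability at least $9/10$.
\end{lemma}
\begin{proof}
Consider the event that all $\|v_{ji}\|^2$ lie in $[3/4,5/4]$, and that
\[
 \Big|v_{ji}^\top\sum_{\substack{j'\in I,\ i'\le k\\ (j',i')\ne(j,i)}}v_{j'i'}\Big|\le\frac14
\]
for every $(j,i)$ and every set $I$ of at most eight consecutive stages. Given $v_{ji}$ with $\|v_{ji}\|^2\le5/4$, this inner product is centered Gaussian with variance at most $10k/d$. Gaussian tail bounds and a union bound show that the event has probability at least $9/10$. We work on this event.

The $zz$, $tz$ and $tt$ second derivatives of a piece have norms $O(1)$, $O(\sqrt k/P)$ and $O(1+k/P^2)$. Also $Z(0,0)\le1/400$. This proves (M1). Moreover $|\partial_tZ_{ai}|=O(1+\|z\|)$, so for (M2) it suffices to prove $1+\|z\|\le22\|\xi_z\|$.

If $\|z\|>4\sqrt k$, then $\|\xi_z-z\|\le\sqrt{5k/4}\le\|z\|/2$, and the claim follows. On the ball $\|z\|\le4\sqrt k$, each piece equals $\|z\|^2/2$ plus an affine function of $z$. Let $I=\{j:|t-j|<4\}$, and put
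\[
 z^\circ=-\frac1{24\sqrt k}\sum_{j\in I,\ i\le k}v_{ji}.
\]
Then $\|z^\circ\|^2\le1/48$. Also $\sqrt k\,v_{ji}^\top z^\circ\le-1/48$ for $j\in I$, and $\sqrt k\,|v_{ji}^\top z^\circ|\le1/96$ for $j\notin I$. Hence every piece is at most $-1/96+1/400$ at $(t,z^\circ)$.

Suppose $Z(t,z)\ge-1/400$. Expanding the active pieces at $z$ and averaging gives
\[
 \xi_z^\top(z^\circ-z)+\tfrac12\|z^\circ-z\|^2\le-1/200 .
\]
Thus $\|\xi_z\|\ge\max\{1/10,\|z-z^\circ\|/2\}$, and $1+\|z\|\le2+\|z-z^\circ\|\le22\|\xi_z\|$.
\end{proof}

\begin{lemma}\label{le:info}
A deterministic algorithm making $Q\ge1$ value queries to this mask opens all stages with probability at most $800\,Q\log(2m')/(Nkd)$.
\end{lemma}
\begin{proof}
At a given query, each piece depends on the Gaussian vectors through at most one number $g_{ji}^\top z$. Let the transcript $\calT$ record, for each query, the first active piece and its number (zero if there is none). These determine the answers. Let $g$ be the vector of all the $g_{ji}$, and let $\bar g=\E[g\mid\calT]$.

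Fix a sequence $\iota$ of $Q$ pieces. Consider the procedure that runs the algorithm as if $\iota$ were the sequence of first active pieces, reading only the corresponding numbers $Y_\iota$. Each reading is a linear functional of one block $g_{ji}$, chosen from the earlier readings. By induction, the blocks are independent given $Y_\iota$. Let $\mathcal A_\iota$ be the event that $\iota$ is the true sequence. Given $Y_\iota$, it is an intersection of events each involving a single block, because it compares each piece with a known value. On $\mathcal A_\iota$ we have $\calT=(\iota,Y_\iota)$.

Conditioning a product law on a product event leaves a product law, so the blocks are independent given $\calT$. For $i\ne i'$ we get $\E[\bar g_{ji}^\top\bar g_{ji'}]=\E[g_{ji}^\top g_{ji'}]=0$, whence
\begin{equation}\label{eq:orth}
 \E\sum_{j=1}^N\Big\|\sum_{i=1}^k\bar g_{ji}\Big\|^2=\E\|\bar g\|^2 .
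\end{equation}

Let $\bar e=\bar g/\|\bar g\|$, or any fixed unit vector if $\bar g=0$. On $\mathcal A_\iota$ it equals a unit vector $e_\iota(Y_\iota)$. Let $X_\iota$ be the squared norm of the projection of $g$ onto the span of $e_\iota(Y_\iota)$ and the $Q$ functionals read by the procedure. Orthonormalizing these adaptively chosen vectors in order shows that $X_\iota$ is dominated by a $\chi^2$ variable with $Q+1$ degrees of freedom. Thus $\E e^{X_\iota/4}\le2^{(Q+1)/2}\le2^Q$. Since $\|\bar g\|=\E[\bar e^\top g\mid\calT]$, Jensen's inequality gives
\begin{equation}\label{eq:energy}
 \E\|\bar g\|^2\le\E(\bar e^\top g)^2\le\E\max_\iota X_\iota\le4\log\sum_\iota\E e^{X_\iota/4}\le4Q\log(2m').
\end{equation}

Finally, suppose that $(t,z)$ opens stage $j$. The $k$ pieces of that stage are nonpositive, and $\sat(r)\ge r$ for $r\le0$. Therefore $z\ne0$ and
\[
 \sqrt k\,v_{ji}^\top z\le-\tfrac12\|z\|^2-\tfrac1{400}\le-\|z\|/\sqrt{200}\qquad(1\le i\le k).
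\]
The opening event and the first query that opens the stage are determined by $\calT$. So the same inequalities hold for the conditional means $\bar g_{ji}/\sqrt d$. Summing over $i$ gives $\|\sum_i\bar g_{ji}\|^2\ge kd/200$. Combining this with~\eqref{eq:orth} and~\eqref{eq:energy} proves the lemma.
\end{proof}

\subsection{A mask for gradients}

Let $d=8k$, with coordinates $z_{ai}$ for $1\le a\le8$ and $1\le i\le k$. For independent uniform signs $\omega_{ji}$, define
\[
 Z(t,z)=\max_{a,i}\Big|\sqrt k\,z_{ai}-\sum_{\substack{1\le j\le N\\ j\equiv a\ (\mathrm{mod}\ 8)}}\chi\Big(\frac{t-j}2\Big)\omega_{ji}\Big|-\frac12 .
\]
This mask has $16k$ pieces, which we order by coordinate.

\begin{lemma}\label{le:grad}
This mask is admissible. A deterministic algorithm making $Q$ calls to its gradient oracle opens all stages with probability at most $2Q/(Nk)$.
\end{lemma}
\begin{proof}
Condition (M1) is clear, and $\xi_t$ is bounded. When $Z>-1/2$, two opposite pieces cannot both be active. Thus $\|\xi_z\|_1=\sqrt k$ and $\|\xi_z\|\ge1/\sqrt8$, which gives (M2).

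At a query, each absolute value involves at most one sign. Call its largest possible value, over that sign, its \emph{potential}. Scan the coordinates by decreasing potential, with ties broken by index, reading their signs. Stop at the first coordinate that attains its potential. The signs read determine the oracle's answer. Each sign read for the first time stops the scan with probability at least $1/2$. Hence at most $2Q$ distinct signs are read in expectation.

If the query opens stage $j$, the scan can stop only at a potential of at most $1/2$. The $k$ coordinates of that stage have potential at least one, so all their signs have been read. Opening every stage therefore requires reading $Nk$ signs, and Markov's inequality concludes.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Let $\calF=\R^n$ and $T=\lceil L\Delta/\epsilon^2\rceil$, and suppose that
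\[
 m\ge17,\qquad T\ge C,\qquad n\ge CT\log n,\qquad G\ge C\sqrt m\,\epsilon,\qquad n\ge2 .
\]
Consider a randomized algorithm that returns $x$ with $q(x)\le\epsilon$, with probability at least $1/2$, on every minimax instance satisfying Assumptions~\ref{ass:gap} and~\ref{ass:comp}.
\begin{enumerate}
\item[(a)] With the value oracle, its worst-case number of calls is at least
\[
 \frac n{C\log n}\,\min\Big\{m^{2/3}T+m,\ \frac{nT}{\log n}\Big\}.
\]
\item[(b)] With the gradient oracle, and if $n\ge m$, it is at least $mT/C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Scale lengths in~\eqref{eq:hard} by $L_0\epsilon/(L\epsilon_0)$ and values by $L_0\epsilon^2/(L\epsilon_0^2)$. This turns $(L_0,\epsilon_0)$ into $(L,\epsilon)$. By Lemma~\ref{le:geom}, the gap is at most $\Delta$ for $N=\lfloor\epsilon_0^2L\Delta/(L_0\epsilon^2)\rfloor-3$, which is $\Theta(T)$. For both masks, when admissible as established above, the scaled pieces have gradients of norm $O(\sqrt k\,\epsilon)$ at the origin. Below $k\le m$, so these norms are at most $G$. We repeat pieces, if needed, to have exactly $m$.

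For (a), take $d=\lfloor n/2\rfloor$. Let $k$ be the largest integer satisfying $k\min\{P,N\}\le m-1$ and the hypothesis of Lemma~\ref{le:adm}. The value $k=1$ qualifies. Since $P\le32\sqrt k$,
\[
 k=\Omega\Big(\min\Big\{\max\{m^{2/3},\,m/N\},\ \frac n{\log n}\Big\}\Big).
\]
Let $Q=\lfloor Nkd/(8000\log(2m'))\rfloor$. As $N,k\le n$, both $\log(2m')$ and $\log(2QN)$ are $O(\log n)$. Hence $d'=n-1-d$ is large enough for Lemma~\ref{le:chain}, whose other hypothesis is given by Lemma~\ref{le:info}.

Run an algorithm with fewer than $Q$ calls. By Lemmas~\ref{le:geom} and~\ref{le:chain}, the probability that the mask is admissible and the algorithm succeeds is at most $1/5$. By Lemma~\ref{le:adm} and the assumed guarantee, it is at least $\frac9{10}\cdot\frac12$. This contradiction proves (a).

For (b), take $k=\lfloor(m-1)/16\rfloor$ and $Q=\lfloor Nk/20\rfloor$. Then $d=8k<n/2$, and the same argument applies with Lemma~\ref{le:grad}.
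\end{proof}

Under the hypotheses of Theorem~\ref{th:lower}, part (a) matches Theorem~\ref{th:upper} up to logarithms for minimax problems, and for general convex $H$ when $n\ge m^2$. Part (b) applies to any method that uses its finite-difference points only to reproduce the gradient oracle. Such a method spends $\Omega(nmT)$ evaluations.

\section{Conclusions}
\label{sec:conc}

In high dimension, the cost of $m$ hidden smooth pieces grows like $m$ in gradients, but only like $nm^{2/3}$ in function values, for each descent step. A full-low evaluation method attains the second rate, up to logarithms, under any known convex constraints and with feasible points only. Cheap evaluations decide which gradients are worth computing, and a method restricted to gradients provably cannot match this.

The results have limits. They assume exact values and allow very small difference steps. They count evaluations and not arithmetic, and the centroids would have to be approximated in an implementation, for instance by random walks~\cite{BV}. They concern a new instance of the framework, and not the solver of~\cite{RSV}. We have not determined the optimal cost when $n$ is below $T\log n$, nor for general $H$ when $n<m^2$, and we prove no lower bound for the Goldstein criterion of Theorem~\ref{th:gold}. It would also be useful to know how much noise the $m^{2/3}$ rate can tolerate.

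\end{document}
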